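# Predictability horizons for chaotic dynamics: How long do $k$ moments last?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far ahead a chaotic ordinary differential equation can be forecast when only the moments of degree at most $k$ of its random initial state are known. If the dynamics are governed by a mixing measure with largest Lyapunov exponent $\lambda>0$, the largest expectation of an observable consistent with the data undergoes a cutoff as $k\to\infty$. The cutoff time is $\lambda^{-1}\log k$ for a uniform initial distribution and half as long for a normal one. At this time the bound jumps from the true expectation to an explicit value determined by the fast unstable manifolds. When stretching rates obey a central limit theorem, the jump has a Gaussian profile. For polynomial systems on compact sets, sum-of-squares bounds of degree $k$ have the same cutoff and the same profile. The results apply to the Lorenz attractor, where the bound jumps to the maximum of the observable on the attractor.

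## I. Introduction

For how long do finitely many statistics of the initial state constrain the future of a chaotic system? Covella and Fantuzzi [1], dualizing a construction in [2], bound the time-$T$ expectation of an observable over all initial distributions with prescribed moments. They prove that, on compact sets, semidefinite programs converge to the optimal bound for each fixed $T$. Their bounds for the Lorenz system, which they compare with uniform and normal ensembles, widen as $T$ grows. One can respond by prescribing more moments and raising the polynomial degree. We ask how much time this buys.

Existing results do not settle the question. Recent work on moment uncertainty [3] and convergence rates for sum-of-squares hierarchies [4], [5] concern a fixed problem. On a bounded interval, $k$ moments determine a distribution up to Wasserstein distance $O(1/k)$ [6]. Estimates of this kind guarantee accuracy until time $\log k$ divided by the *worst-case* stretching rate, and say nothing afterwards. For the Lorenz system that rate exceeds $11.8$, whereas the Lyapunov exponent $\lambda$ is about $0.9$. Physicists estimate that an error of size $r$ ruins a forecast at time $\lambda^{-1}\log(1/r)$, with fluctuations due to finite-time exponents [7]. However, moment constraints prescribe no error size, and the worst distribution is free to exploit atypical trajectories.

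We prove that the horizon is nevertheless set by $\lambda$, in any dimension and without uniform hyperbolicity. We also find the height and shape of the transition, and show that the semidefinite programs of [1] reach the horizon. To our knowledge, these are the first sharp long-time asymptotics for either the optimal bounds or their relaxations.

Several ingredients are borrowed. Comparing moment-matched distributions through characteristic functions and polynomial majorants is standard [8], as is the use of Bernstein inequalities to produce positive quadratures [9]. Lemma 1 is a case of nonstationary linearization [10], and the first step of Lemma 2 adapts Ruelle's perturbation theorem [11]. Lemma 3 is a result of Gouëzel [12]. Approximating smooth square roots [13] and absorbing errors with Chebyshev polynomials [14] are known ways to build sums of squares. We prove the versions we need. Cutoff is also known for small *random* perturbations of a stable equilibrium [15], where the mechanism is different.

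## II. Problem statement

Consider the ODE $\dot x=f(x)$ with $f\in C^2(\mathbb R^n;\mathbb R^n)$. We assume that its flow satisfies $|\Phi_t(x)|\le C(1+|x|)^C$ for all $t\ge0$. The observable $g:\mathbb R^n\to\mathbb R$ is continuous and grows at most polynomially.

The initial state has distribution $\mu_0$, supported on $\mathcal X_0$. We treat three kinds of information about it.

- **(U)** The set $\mathcal X_0$ is compact and $\mu_0$ has a lower semicontinuous density, for instance the uniform density on an open box. Moments of degree at most $k$ are known.
- **(N)** We have $\mathcal X_0=\mathbb R^n$ and $\mu_0$ is a nondegenerate normal distribution. Moments of degree at most $k$ are known.
- **(D)** The distribution is as in (U), with $\mathcal X_0\subset(-1,1)^n$. The expectations of *all* monomials are known, but only to within $10^{-k}$.

Let $\mathcal A_k$ be the set of probability measures on $\mathcal X_0$ consistent with this information. The optimal upper bound is
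$$
p_k^\star(T):=\sup_{\mu\in\mathcal A_k}\int g\circ\Phi_T\,{\rm d}\mu . \tag{1}
$$
Lower bounds follow on replacing $g$ by $-g$.

We call the system chaotic if the following two conditions hold.

- **(A1)** The flow has a mixing invariant probability measure $\nu$ with compact support $\Lambda$ and largest Lyapunov exponent $\lambda>0$.
- **(A2)** There are $c>0$ and random points $X,Y$ such that $X$ has law $\mu_0$, the law of $Y$ is absolutely continuous with respect to $\nu$, and $|\Phi_tX-\Phi_tY|=O(e^{-ct})$ almost surely.

Condition (A2) says that typical initial states lie on stable manifolds of $\nu$-typical points. By mixing, the true expectation $\int g\circ\Phi_T\,{\rm d}\mu_0$ then tends to $\bar g:=\int g\,{\rm d}\nu$.

## III. Cutoff for maximal expectations

We start with a statement that involves no dynamics. Set
$$
r_k:=1/k\ \text{ in cases (U) and (D)},\qquad r_k:=1/\sqrt k\ \text{ in case (N)},
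$$
and write $G^r(x):=\sup_{|u|<r}G(x+u)$.

**Proposition 1.** *For every $\eta>0$ there is $a\ge1$ such that, for all large $k$ and all continuous $G:\mathbb R^n\to[0,1]$,*
$$
\int G^{r_k/a}\,{\rm d}\mu_0-\eta\ \le\ \sup_{\mu\in\mathcal A_k}\int G\,{\rm d}\mu\ \le\ \int G^{ar_k}\,{\rm d}\mu_0+\eta .
$$

Choosing the worst distribution thus amounts to moving each initial state by a distance of order $r_k$. The estimate is uniform in $G$, so it applies to $g\circ\Phi_T$ however large $T$ is. It suggests the horizon
$$
T_k:=\lambda^{-1}\log(1/r_k).
$$

To describe what happens there, let $E(y)$ be the Oseledets subspace with exponent $\lambda$. For $\xi\in E(y)$ define
$$
\psi_y(\xi):=\lim_{j\to\infty}\Phi_j\big(\Phi_{-j}(y)+D\Phi_{-j}(y)\xi\big). \tag{2}
$$
Lemma 1 shows that this limit exists for $\nu$-almost every $y$. The bounded set $W(y):=\psi_y(E(y))$ is the *fast unstable manifold* of $y$. Put
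$$
g^+:=\int\sup_{W(y)}g\ {\rm d}\nu(y).
$$
Since $\psi_y(\xi)=y+\xi+O(|\xi|^2)$, a differentiable observable has $g^+>\bar g$ unless $\nabla g\perp E$ almost everywhere.

We call $\Lambda$ *attracting* if $\operatorname{dist}(\Phi_tx,\Lambda)\to0$ uniformly on a neighbourhood of $\Lambda$. We write $E^s(y)$ for the sum of the Oseledets subspaces with negative exponents.

**Theorem 1.** *Assume (A1) and (A2). There is $\delta>0$ such that the following hold whenever $k,T\to\infty$ with $T/T_k\to\tau\in[0,\infty]$.*

*(i) If $\tau<1$, then $p_k^\star(T)\to\bar g$.*

*(ii) If $\tau>1$, then $\liminf p_k^\star(T)\ge g^+$. If $1<\tau<1+\delta$, then $p_k^\star(T)\to g^+$.*

*(iii) If $\Lambda$ is attracting and $\mathbb R^n=E(y)\oplus\mathbb Rf(y)\oplus E^s(y)$ with $f(y)\neq0$ almost everywhere, then $g^+=\max_\Lambda g$, and $p_k^\star(T)\to\max_\Lambda g$ for every $\tau>1$.*

In case (iii), the moments say nothing after the horizon except that the state is near the attractor. A normal distribution needs $k^2$ degrees of moments to match the horizon that a uniform one has with $k$. In case (D), an accuracy $\varepsilon$ in the moments gives a horizon of only about $\lambda^{-1}\log\log(1/\varepsilon)$.

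The next result resolves the transition. Let $\mathsf N$ be the standard normal distribution function and set
$$
Z_T(y):=T^{-1/2}\big(\log\|D\Phi_T(y)|_{E(y)}\|-\lambda T\big).
$$

**Theorem 2.** *Assume (A1), (A2) and $\dim E=1$. Suppose that under $\nu$ the variable $Z_T$ converges in law to a centred normal variable with variance $\sigma^2$. If $k\to\infty$ and $(T-T_k)/\sqrt{T_k}\to s\in\mathbb R$, then*
$$
p_k^\star(T)\to\bar g+(g^+-\bar g)\,\mathsf N(\lambda s/\sigma). \tag{3}
$$
*If $\sigma=0$, we require $s\ne0$ and read $\lambda s/\sigma$ as $\pm\infty$.*

Proofs are given in Section VI, after a discussion of computable bounds and two examples.

## IV. Reaching the horizon via polynomial optimization

### A. Preliminaries

Consider case (U) with polynomial $f$ and $g$. For a set $\mathcal S=\{\phi_1\ge0,\dots,\phi_p\ge0\}$ defined by polynomials, let $\mathcal Q_\omega(\mathcal S)$ consist of the sums $\sigma_0+\sum_i\sigma_i\phi_i$ in which each $\sigma_i$ is a sum of squares and each summand has degree at most $\omega$.

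Suppose that $\mathcal X_0$ is such a set and that all forward trajectories from it stay in another such set $\mathcal X$. We assume the Archimedean condition: $R^2-|x|^2\in\mathcal Q_{\omega_0}(\mathcal X)$ for some $R$ and $\omega_0$. The interval $[0,T]$ is described by $t(T-t)\ge0$, and $\mathcal Lv:=\partial_tv+f\cdot\nabla_xv$.

The bound of [1] is the value $d^\star_{k,\omega}(T)$ of the following semidefinite program. Minimize $\int q\,{\rm d}\mu_0$ over polynomials $q(x)$ of degree at most $k$ and $v(t,x)$ of degree at most $\omega$, subject to
$$
-\mathcal Lv\in\mathcal Q_\omega([0,T]\times\mathcal X),\qquad v(T,\cdot)-g\in\mathcal Q_\omega(\mathcal X),\qquad q-v(0,\cdot)\in\mathcal Q_\omega(\mathcal X_0). \tag{4}
$$
Any feasible $q$ has degree at most $\min(k,\omega)$ and majorizes $g\circ\Phi_T$ on $\mathcal X_0$. Hence
$$
d^\star_{k,\omega}(T)\ge p^\star_{\min(k,\omega)}(T). \tag{5}
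$$

### B. Cutoff for sum-of-squares bounds

**Theorem 3.** *In this setting, Theorem 1 (for finite $\tau$) and Theorem 2 remain true with $d^\star_{k,\omega}(T)$ in place of $p^\star_k(T)$ and $T_{\min(k,\omega)}$ in place of $T_k$, as $\min(k,\omega)\to\infty$.*

Requiring sum-of-squares certificates therefore costs no forecast time, even on the scale of the transition. The theorem also identifies the degree needed when every moment is known. Under the assumptions of Theorem 2, let $g^+>\bar g$ and $0<\theta<1$. By monotonicity in $\omega$, the least degree certifying the bound $\bar g+\theta(g^+-\bar g)$ at time $T$ is
$$
\omega=\exp\big(\lambda T-\sigma\,\mathsf N^{-1}(\theta)\sqrt T+o(\sqrt T)\big).
$$

## V. Examples

### A. The van der Pol oscillator

This system has no horizon. Every nonzero state is attracted to a hyperbolic limit cycle, so the maps $\{\Phi_T\}_{T\ge0}$ are equicontinuous at each $x\ne0$. In case (U), Proposition 1 and dominated convergence give
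$$
\lim_{k\to\infty}\ \sup_{T\ge0}\Big(p_k^\star(T)-\int g\circ\Phi_T\,{\rm d}\mu_0\Big)=0 .
$$

### B. Lorenz system

Let $f(x)=\big(10(x_2-x_1),\ x_1(28-x_3)-x_2,\ x_1x_2-\tfrac83x_3\big)$. Large balls centred at $(0,0,38)$ are forward invariant and absorbing, so our growth assumption holds. We use the following facts about the Lorenz attractor $\Lambda$ and its open basin $\mathcal B$.

1. The set $\Lambda$ is attracting [16]. It is the support of an invariant measure $\nu$ that describes the time averages of Lebesgue-almost every point of $\mathcal B$. The exponents of $\nu$ are positive, zero and negative [17, Theorems B and C].
2. The conditional measures of $\nu$ on local centre-unstable surfaces are absolutely continuous [17, Theorem C], with positive densities [18, Corollary 6.1.4].
3. A neighbourhood of $\Lambda$ has a uniformly exponentially contracting stable foliation of class $C^{1+\alpha}$, transverse to those surfaces [19].
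4. The measure $\nu$ is mixing [20]. Time integrals of Hölder functions obey the central limit theorem ([21], [22, Section 9.1]).

**Corollary 1.** *If $\mu_0(\mathcal B)=1$, Theorems 1 and 2 apply to the Lorenz system with $g^+=\max_\Lambda g$ and some $\sigma\ge0$. So does Theorem 3 in the setting of Section IV.*

*Proof.* Only (A2) and the limit law of $Z_T$ need checking. By facts 2 and 3, some small open foliation box $O$ is crossed completely by a family of centre-unstable surfaces of positive measure. Let $\pi$ be the projection of $O$ along stable leaves. Then $\pi_*(\nu|_O)$ has the same null sets as area on $\pi(O)$.

By fact 1, $\Phi_tX\in O$ for some rational $t>0$ almost surely. Take the first such $t$ in a fixed enumeration. Draw $Y'$ from the conditional measure of $\nu|_O$ on the leaf through $\Phi_tX$, and put $Y=\Phi_{-t}Y'$. Since $\pi$ is a $C^1$ submersion, $\pi(\Phi_tX)$ has a density. The laws of $Y'$ and $Y$ are therefore absolutely continuous with respect to $\nu$, and (A2) holds.

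Let $e_u,e_s$ be unit vectors in $E,E^s$. Put $J=|\det(e_u,f,e_s)|$ and $\varphi=\operatorname{div}f-e_s\cdot Df\,e_s$. Liouville's formula gives
$$
\log\|D\Phi_T|_E\|=\int_0^T\varphi\circ\Phi_t\,{\rm d}t+\log J-\log J\circ\Phi_T .
$$
The last two terms are bounded in probability, and $\varphi$ is Hölder by fact 3. Fact 4 finishes the proof. ∎

With the numerical value $\lambda\approx0.906$, doubling $k$ increases $T_k$ by about $0.77$ for uniform data and $0.38$ for normal data.

Two qualifications are needed. First, we do not prove that $\sigma>0$, although the unequal exponents of computed periodic orbits [23] indicate it. Second, we know of no proof that $\mathcal B$ has full measure in $\mathbb R^3$. For normal data the unconditional conclusion is that the limits hold up to an error $C\mu_0(\mathbb R^3\setminus\mathcal B)$, with $C$ depending only on $g$. This follows from Proposition 1 by applying Proposition 2 below to $\mu_0$ conditioned on $\mathcal B$, and using an absorbing ball for the remaining mass. For distributions supported in $\mathcal B$ there is no error.

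The restriction $\tau<1+\delta$ in Theorem 1(ii) cannot be dropped in general. Take two uncoupled Lorenz systems, one running at half speed, with independent uniform initial states in $\mathcal B$ and $g(x,x')=x_1+x_1'$. Problem (1) splits into a sum, which jumps at both $T_k$ and $2T_k$.

## VI. Proofs

The letter $C$ denotes constants that may change from line to line.

### A. Proof of Proposition 1

*Upper bound.* Let $\mu\in\mathcal A_k$ and let $j\in\{k-1,k\}$ be even. In cases (U) and (N), Taylor's theorem bounds the difference of the characteristic functions:
$$
|\hat\mu(\zeta)-\hat\mu_0(\zeta)|\le\frac2{j!}\int(\zeta\cdot x)^j\,{\rm d}\mu_0\le2\,(Cr_k|\zeta|)^j .
$$
In case (D) the difference is at most $10^{-k}e^{|\zeta|_1}$. In all cases it is at most $2^{-k}$ for $|\zeta|\le1/h$, where $h$ is a sufficiently large fixed multiple of $r_k$.

Let $Z$ be a random vector whose characteristic function is supported in the unit ball. Write $\mu^h$ for the convolution of $\mu$ with the law of $hZ$. By Fourier inversion, the densities of $\mu^h$ and $\mu_0^h$ differ by at most $Ch^{-n}2^{-k}$. The measures $\mu_0^h$ are tight, so the total variation distance tends to zero uniformly in $\mu$. For any $R>0$,
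$$
\int G\,{\rm d}\mu\le\int G^{Rh}\,{\rm d}\mu^h+\Pr(|Z|\ge R)\le\int G^{2Rh}\,{\rm d}\mu_0+2\Pr(|Z|\ge R)+o(1).
$$
Taking $R$ large proves the upper bound.

*Lower bound.* Consider first (U) and (N). The maximal expectation of $G$ is a bounded concave function of the prescribed moments. The moments of $\mu_0$ are interior to its domain, because no nonzero polynomial vanishes $\mu_0$-almost everywhere. A supporting affine function there, tested on Dirac measures, yields a polynomial $q$ of degree at most $k$ with
$$
q\ge G\ge0\ \text{ on }\mathcal X_0,\qquad\int q\,{\rm d}\mu_0=\sup_{\mu\in\mathcal A_k}\int G\,{\rm d}\mu\le1 .
$$

In case (N), an affine change of variables makes $\mu_0$ standard. Freud's inequality [24] states that $\|\partial_iq\|_{L^1(\mu_0)}\le C\sqrt k\,\|q\|_{L^1(\mu_0)}$ for polynomials of degree at most $k$. Taylor expansion then gives
$$
\int G^r\,{\rm d}\mu_0\le\sum_\alpha\frac{r^{|\alpha|}}{\alpha!}\|\partial^\alpha q\|_{L^1(\mu_0)}\le e^{Cnr\sqrt k}\int q\,{\rm d}\mu_0 ,
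$$
which suffices when $r\sqrt k$ is small.

In case (U), let $\rho$ be the density and put $\rho_h(y)=\min_{|x-y|_\infty\le h}\rho(x)$. Lower semicontinuity gives $\int\rho_h\to1$ as $h\to0$. Let $\theta$ be uniform on $[0,2\pi]^n$, and let cosines act entrywise.

If $\rho_h(y)>0$, then $Q(\theta):=q(y+h\cos\theta)$ is a nonnegative trigonometric polynomial of degree at most $k$. Bernstein's inequality $\|\partial_iQ\|_{L^1}\le k\|Q\|_{L^1}$ [25, Chapter X] and Taylor expansion give, for $0<\beta<1/2$,
$$
\mathbb E\max_{|\theta'-\theta|_\infty\le\beta/k}Q(\theta')\le e^{n\beta}\,\mathbb E\,Q(\theta).
$$
Outside an event of probability at most $2n\beta$, all $|\sin\theta_i|$ are at least $2\beta$. The points $y+h\cos\theta'$ then cover the ball of radius $r=h\beta^2/k$ about $y+h\cos\theta$. Therefore
$$
\mathbb E\,G^r(y+h\cos\theta)\le e^{n\beta}\,\mathbb E\,q(y+h\cos\theta)+2n\beta .
$$
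Integrate against $\rho_h(y)\,{\rm d}y$. The resulting measure has density $\mathbb E\rho_h(x-h\cos\theta)\le\rho(x)$, so
$$
\int G^r\,{\rm d}\mu_0\le e^{n\beta}\int q\,{\rm d}\mu_0+2n\beta+1-\int\rho_h .
$$
It remains to fix $h$ and $\beta$ small.

In case (D), monomials of degree above $Ck$ are smaller than $10^{-k}/2$ in modulus on $\mathcal X_0$. Thus $\mathcal A_k$ contains all measures on $\mathcal X_0$ that match $\mu_0$ exactly up to degree $Ck$, and case (U) applies. ∎

### B. Small perturbations of a typical trajectory

Write $F=\Phi_1$, and let $\Pi(y)$ be the Oseledets projection onto $E(y)$. Decrease $c$ so that $c<\lambda$ and all other exponents are below $\lambda-c$. Let $\kappa$ be a Lipschitz constant of $f$ on a ball containing the unit neighbourhood of all trajectories that start within distance one of $\Lambda$. Set $\vartheta=c/(c+2\lambda)$. Fix $\delta\in(0,1/2)$ and then $\epsilon>0$ such that
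$$
4\delta\kappa<(1-2\delta)\lambda\vartheta,\qquad6\epsilon<\lambda\vartheta,\qquad(\lambda+5\epsilon)(1-2\delta)\le(1-\delta)\lambda. \tag{6}
$$
In particular, $12\epsilon<c$.

By Oseledets–Pesin theory [26], on a flow-invariant set of full measure there is a measurable function $\ell\ge1$ with $\ell(F^{\pm1}y)\le e^\epsilon\ell(y)$ such that, for $j\ge0$,
$$
\begin{aligned}
\|DF^j(y)\|&\le\ell(y)e^{(\lambda+\epsilon)j},\\
\|DF^{-j}(y)\Pi(y)\|&\le\ell(y)e^{-(\lambda-\epsilon)j},\\
\|DF^j(y)(I-\Pi(y))\|&\le\ell(y)e^{(\lambda-c)j}.
\end{aligned} \tag{7}
$$
The norm $|u|_y:=\sup_{j\ge0}e^{-(\lambda+\epsilon)j}|DF^j(y)u|$ satisfies $|u|\le|u|_y\le\ell(y)|u|$ and $|DF(y)u|_{Fy}\le e^{\lambda+\epsilon}|u|_y$. Let $U(y)$ be the Euclidean ball of radius $b/\ell(y)$ about $y$. Since $F$ is $C^2$, a small enough constant $b$ ensures that
$$
|Fz-Fz'|_{Fy}\le e^{\lambda+2\epsilon}|z-z'|_y\qquad\text{for }z,z'\in U(y). \tag{8}
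$$

**Lemma 1.** *For almost every $y$, the limit (2) exists locally uniformly on $E(y)$, and $\Phi_t\circ\psi_y=\psi_{\Phi_ty}\circ D\Phi_t(y)$ for $t\ge0$. Moreover, with $C$ independent of $y$,*
$$
|\psi_y(\xi)-y-\xi|\le C\ell(y)^3|\xi|^2\qquad\text{if }\ C\ell(y)^2|\xi|\le1. \tag{9}
$$

*Proof.* Suppose first that $\ell(y)^2|\xi|$ is small. Put $y_{-j}=F^{-j}y$ and $w_j=y_{-j}+DF^{-j}(y)\xi$. Taylor's theorem and (7) give
$$
|Fw_j-w_{j-1}|_{y_{-j+1}}\le\eta_j:=C\ell(y)^3e^{-(2\lambda-3\epsilon)j}|\xi|^2 .
$$
For $0\le j\le J$, downward induction on $j$ using (8) gives
$$
|F^{J-j}w_J-w_j|_{y_{-j}}\le\sum_{i=j+1}^Je^{(\lambda+2\epsilon)(i-j-1)}\eta_i\le C\eta_j .
$$
Indeed, this bound keeps both points within half the radius of $U(y_{-j})$, so (8) applies at the next step. Using (8) again,
$$
|F^Jw_J-F^{J-1}w_{J-1}|\le e^{(\lambda+2\epsilon)J}\eta_J .
$$
The right-hand side is summable, which proves convergence and (9).

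By (8), moving $w_J$ by $O(e^{-2(\lambda-\epsilon)J})$ does not change the limit. The point $\Phi_tw_J$ differs by this amount from the point $w_J$ built from $\Phi_ty$ and $D\Phi_t(y)\xi$. This proves the stated identity for small $\xi$.

For general $\xi$, the quantity $\ell(y_{-j})^2|DF^{-j}(y)\xi|$ tends to zero locally uniformly. Apply the above at $y_{-j}$ and compose with $F^j$. ∎

An *$r$-trajectory from $x$* is an absolutely continuous curve $\gamma:[0,T]\to\mathbb R^n$ with
$$
|\gamma(0)-x|+\int_0^T|\dot\gamma-f(\gamma)|\,{\rm d}t<r .
$$
The next lemma locates the endpoints of all such curves, for a time that extends beyond the linear regime.

**Lemma 2.** *Almost surely there are $K<\infty$, a linear surjection $P:\mathbb R^n\to E(Y)$ and numbers $\varepsilon_T\to0$ with the following property for large $T$. If $r\le e^{-(1-\delta)\lambda T}$ and $\gamma$ is an $r$-trajectory from $X$, then*
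$$
\big|\gamma(T)-\psi_{\Phi_TY}\big(D\Phi_T(Y)\xi\big)\big|\le\varepsilon_T
$$
*for some $\xi\in E(Y)$ with $|\xi|\le Kr$. If $\gamma(t)=\Phi_t(X+u)$, one can take $\xi=Pu$.*

*Proof.* Constants may depend on $X$ and $Y$. Write $x_j=F^jX$, $y_j=F^jY$, $\Pi_j=\Pi(y_j)$ and
$$
A_{i,j}=DF^{j-i}(y_i),\qquad B_{i,j}=DF^{j-i}(x_i),\qquad\Delta_j=DF(x_j)-DF(y_j).
$$
We have $\ell(y_j)\le Ce^{\epsilon j}$ and $|x_j-y_j|+\|\Delta_j\|\le Ce^{-cj}$. Hence $x_j$ lies within half the radius of $U(y_j)$ for all $j$ beyond some $j_0$. By (8),
$$
\|B_{i,j}\|\le Ce^{\epsilon i}e^{(\lambda+2\epsilon)(j-i)}. \tag{10}
$$

*Step 1: linear dynamics.* The increments in $j$ of $A_{0,j}^{-1}\Pi_jB_{i,j}$ equal $A_{0,j+1}^{-1}\Pi_{j+1}\Delta_jB_{i,j}$. By (7) and (10) they are $O(e^{-(c-4\epsilon)j})$, uniformly in $i\le j$. The limits
$$
P_i:=\lim_{j\to\infty}A_{0,j}^{-1}\Pi_jB_{i,j}
$$
therefore exist, take values in $E(Y)$, and are uniformly bounded. Multiplying the increments by $A_{0,i}$ and summing gives
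$$
\|A_{0,i}P_i-\Pi_i\|\le\sum_{j\ge i}\|A_{i,j+1}^{-1}\Pi_{j+1}\|\,\|\Delta_j\|\,\|B_{i,j}\|\le Ce^{-(c-2\epsilon)i}.
$$
So $P_i$ is onto for large $i$, and $P:=P_0=P_iB_{0,i}$ is onto as well.

We claim that
$$
\|B_{i,m}-A_{0,m}P_i\|\le Ce^{(\lambda-c+5\epsilon)m}\qquad(0\le i\le m). \tag{11}
$$
For the $\Pi_m$ component, sum the increments with $j\ge m$ and multiply by $A_{0,m}$. For the other component, apply $I-\Pi_m$ to
$$
B_{i,m}=A_{i,m}+\sum_{j=i}^{m-1}A_{j+1,m}\Delta_jB_{i,j}
$$
and use the third inequality in (7).

*Step 2: approach to the fast unstable manifold.* Let $N=\lfloor(1-2\delta)T\rfloor$ and $m=\lfloor(1-\vartheta)N\rfloor$. By (6), $r\le e^{-(\lambda+5\epsilon)N}$. Put $z_j=\gamma(j)$, $u_0=z_0-X$ and $u_j=z_j-Fz_{j-1}$.

Gronwall's inequality gives $\sum_j|u_j|\le Cr$ as long as $z_j$ stays near $x_j$. Induction using (8) gives
$$
|z_j-x_j|\le Cre^{(\lambda+2\epsilon)j}\qquad(j\le N).
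$$
The right-hand side is at most $Ce^{-3\epsilon N}$, so $z_j\in U(y_j)$ for $j_0\le j\le N$ and the induction closes. Taylor's theorem and (10) now yield
$$
\Big|z_m-x_m-\sum_{i\le m}B_{i,m}u_i\Big|\le C\sum_{j<m}\|B_{j+1,m}\|\,|z_j-x_j|^2\le Ce^{-2\lambda(N-m)}. \tag{12}
$$

Set $\xi=\sum_{i\le m}P_iu_i$. Then $|\xi|\le Kr$, and $\xi=Pu$ for an exact trajectory. Also $|A_{0,m}\xi|\le Ce^{-\lambda(N-m)-4\epsilon N}$, so (9) applies at $y_m$. Let $z_j'=F^j\psi_Y(\xi)=\psi_{y_j}(A_{0,j}\xi)$. Combining (9), (11) and (12) gives
$$
|z_m-z'_m|\le C\big(e^{-cm}+e^{-2\lambda(N-m)}\big)\le Ce^{-2\lambda\vartheta N},
$$
because $c(1-\vartheta)=2\lambda\vartheta$.

*Step 3: the remaining time.* For $m\le j\le N$, another induction using (8) gives
$$
|z_j-z'_j|\le Ce^{\epsilon N}e^{(\lambda+2\epsilon)(j-m)}\big(e^{-2\lambda\vartheta N}+r\big)\le Ce^{-\lambda\vartheta N/2}.
$$
By (6), this keeps $z'_j$ in $U(y_j)$. On $[N,T]$, Gronwall's inequality gives
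$$
|\gamma(T)-\Phi_T\psi_Y(\xi)|\le Ce^{2\delta\kappa T-\lambda\vartheta N/2},
$$
which tends to zero by (6). The identity in Lemma 1 completes the proof. ∎

**Lemma 3.** *Under the assumptions of Theorem 2, for bounded measurable $b$ and bounded Lipschitz $\phi$,*
$$
\mathbb E\big[\phi(Z_T(Y))\,b(\Phi_TY)\big]-\int\phi(Z_T)\,{\rm d}\nu\int b\,{\rm d}\nu\to0 .
$$

*Proof.* By $L^1$ approximation we may assume that the density $a$ of $Y$ with respect to $\nu$ is bounded. Put $\Theta_T=a\,(b\circ\Phi_T)-\int b\,{\rm d}\nu$. Since $|Z_T\circ F^j-Z_T|\le Cj/\sqrt T$, invariance gives, for fixed $J$,
$$
\int\phi(Z_T)\,\Theta_T\,{\rm d}\nu=\int\phi(Z_T)\,\frac1J\sum_{j<J}\Theta_T\circ F^j\,{\rm d}\nu+o(1).
$$
By mixing, as $T\to\infty$,
$$
\int\Theta_T\,(\Theta_T\circ F^j)\,{\rm d}\nu\to\int a\,(a\circ F^j)\,{\rm d}\nu\int b\,(b\circ F^j)\,{\rm d}\nu-\Big(\int b\,{\rm d}\nu\Big)^2 .
$$
This limit tends to zero as $j\to\infty$. Hence the average over $j<J$ tends to zero in $L^2$ as first $T$ and then $J$ tend to infinity. ∎

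### C. Proof of Theorems 1 and 2

Let $G_T^r=(g\circ\Phi_T)^r$, and let $H_T^r(x)$ be the supremum of $g(\gamma(T))$ over $r$-trajectories from $x$. Both functions are lower semicontinuous in $x$ and nondecreasing in $r$.

**Proposition 2.** *Let $g$ be bounded and let $\mu_0$ be any probability measure satisfying (A2). The statements of Theorems 1 and 2 hold as $r\to0$ with $\lambda^{-1}\log(1/r)$ in place of $T_k$, and with either $\int G_T^r\,{\rm d}\mu_0$ or $\int H_T^r\,{\rm d}\mu_0$ in place of $p_k^\star(T)$.*

*Proof.* Put $g_R(y)=\sup_{|\xi|\le R}g(\psi_y(\xi))$ for $0\le R\le\infty$. The integral $\int g_R\,{\rm d}\nu$ tends to $\bar g$ as $R\to0$ and to $g^+$ as $R\to\infty$.

Let $s_T^-$ and $s_T^+$ be the least and greatest singular values of $D\Phi_T(Y)|_{E(Y)}$, and set $R^\pm=K^{\pm1}rs_T^\pm$. If $\tau<1+\delta$, then Lemma 2 applies for large $T$. After enlarging $K$, it gives almost surely
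$$
g_{R^-}(\Phi_TY)-o(1)\le G_T^r(X)\le H_T^r(X)\le g_{R^+}(\Phi_TY)+o(1). \tag{13}
$$

*Parts (i) and (ii).* We have $s_T^\pm=e^{\lambda T+o(T)}$. Thus $R^\pm\to0$ if $\tau<1$, and $R^\pm\to\infty$ if $\tau>1$. For fixed $R$, mixing gives $\mathbb E\,g_R(\Phi_TY)\to\int g_R\,{\rm d}\nu$. Taking expectations in (13) and using monotonicity in $R$ proves both limits. The lower bound for larger $\tau$ follows by decreasing $r$.

*The profile.* Here $\log R^\pm=\sqrt T\,(Z_T(Y)+\lambda s+o(1))$, and the limit law of $Z_T(Y)$ has no atom at $-\lambda s$. Let $\mathcal E=\{Z_T(Y)>-\lambda s\}$ and fix $R>1$. With probability tending to one, $R^->R$ on $\mathcal E$ and $R^+<1/R$ off $\mathcal E$. Up to errors vanishing in probability, the middle terms of (13) lie between
$$
\mathbf 1_{\mathcal E}\,g_R+\mathbf 1_{\mathcal E^c}\,g_0\qquad\text{and}\qquad\mathbf 1_{\mathcal E}\,g_\infty+\mathbf 1_{\mathcal E^c}\,g_{1/R},
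$$
with the functions evaluated at $\Phi_TY$. By Lemma 3,
$$
\mathbb E[\mathbf 1_{\mathcal E}\,b(\Phi_TY)]\to\mathsf N(\lambda s/\sigma)\int b\,{\rm d}\nu
$$
for every bounded measurable $b$. Letting $T\to\infty$ and then $R\to\infty$ gives (3).

*Part (iii).* Fix a small $\eta>0$. Choose $t_0$ such that, for $t\ge t_0$, the map $\Phi_t$ sends both $X$ and the $\eta$-neighbourhood of $\Lambda$ into the $\eta/2$-neighbourhood. Divide $[0,T]$ into intervals with lengths in $[t_0,2t_0]$. For small $r$, Gronwall's inequality on each interval shows that every $r$-trajectory from $X$ ends within $\eta$ of $\Lambda$. Hence $\limsup\int H_T^r\,{\rm d}\mu_0\le\max_\Lambda g$. In view of (ii), it remains to show that $g^+\ge\max_\Lambda g$.

The stable manifold theorem [11], [26] provides compact sets $\mathcal P$, with $\nu(\mathcal P)$ arbitrarily close to one, whose points $z$ carry $C^1$ stable discs $W^s(z)$. These discs are tangent to $E^s(z)$, vary continuously on $\mathcal P$, and shrink uniformly under the flow.

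Let $y$ be in the support of $\nu|_{\mathcal P}$ and satisfy Lemma 1. Near zero, the continuous map
$$
(\xi,t)\mapsto\Phi_t\psi_y(\xi)=y+\xi+tf(y)+o(|\xi|+|t|)
$$
is transverse to $W^s(y)$. By stability of the Brouwer degree, its restriction to $|t|\le\eta$ meets $W^s(z)$ for all $z\in\mathcal P$ close to $y$.

These points $z$ form a set of positive measure. By mixing, for all large $T$ one of them has $\Phi_Tz$ within $\eta$ of a fixed maximizer of $g$ on $\Lambda$. Then $W(\Phi_Ty)=\Phi_TW(y)$ passes within $C\eta+o(1)$ of that maximizer. Thus $\liminf_Tg_\infty(\Phi_Ty)\ge\max_\Lambda g$ for almost every $y$. Invariance of $\nu$ and Fatou's lemma give $g^+\ge\max_\Lambda g$. ∎

To deduce Theorems 1 and 2, note that $\int(g\circ\Phi_T)^2\,{\rm d}\mu\le C$ for all $T$, all large $k$ and all $\mu\in\mathcal A_k$. Truncating $g$ at $\pm M$ therefore changes $p_k^\star(T)$ by at most $C/M$. For large $M$ it leaves $\bar g$, $g^+$ and $\max_\Lambda g$ unchanged, so we may assume that $g$ is bounded.

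Now combine Propositions 1 and 2 and let $\eta\to0$. Replacing $r_k$ by $a^{\pm1}r_k$ shifts $T_k$ by a constant, which affects neither $\tau$ nor $s$. ∎

### D. Proof of Theorem 3

The lower bounds follow from (5). For the upper bounds we may take $k=\omega$, and we have $1\le T\le C\log k$.

Multiply $f$ and $g$ by a smooth compactly supported function equal to one on a large ball, obtaining $\tilde f$ and $\tilde g$. Choose the ball to contain $[-R-1,R+1]^n$ and the ball used to define $\kappa$. The modified system satisfies our assumptions with the same $\lambda,\sigma,\delta,\bar g$ and $g^+$. Let $\tilde H^r_T$ be the corresponding function from Section VI-C, and set
$$
A=\frac k{(\log k)^5},\qquad h=\frac{(\log k)^3}k,\qquad r=\frac{1+2\|\tilde g\|_\infty}A .
$$
Since $\log(1/r)=\log k+o(\sqrt{\log k})$, Proposition 2 reduces the theorem to
$$
d^\star_{k,k}(T)\le\int\tilde H_T^r\,{\rm d}\mu_0+o(1). \tag{14}
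$$

*Step 1: a Lipschitz auxiliary function.* For $t\le T$ put
$$
V(t,x)=\sup_\gamma\Big[\tilde g(\gamma(T))-A|\gamma(t)-x|-A\int_t^T|\dot\gamma-\tilde f(\gamma)|\Big],
$$
and for $t>T$ put $V(t,x)=\tilde g(x)-A\|\tilde f\|_\infty(t-T)$. For large $k$, this function is $A$-Lipschitz in $x$ and $V(T,\cdot)=\tilde g$. The choice of $r$ gives $V(0,\cdot)\le\tilde H_T^r$.

A competitor $\gamma$ may follow the modified flow and then join any other competitor by an arbitrarily fast segment. Hence $V$ is nonincreasing along that flow. Restricting competitors gives $V(t',x)\ge V(t,x)-A\|\tilde f\|_\infty(t'-t)$ for $t<t'\le T$. Thus $V$ is $CA$-Lipschitz on $\mathbb R^{1+n}$, and
$$
M:=-\partial_tV-\tilde f\cdot\nabla_xV\ge0\quad\text{almost everywhere.}
$$

*Step 2: analytic square roots.* Write $z=(t,x)$, and let $V_h=V*\mathcal K$ with
$$
\mathcal K(z)=\prod_{i=0}^n(\pi h)^{-1}\operatorname{sech}(z_i/h).
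$$
Set $h'=h/(4n+4)$. Since $|\tanh|\le1$ on the strip of half-width $\pi/4$,
$$
|\mathcal K(\zeta)-\mathcal K(\operatorname{Re}\zeta)|\le\tfrac12\mathcal K(\operatorname{Re}\zeta)\qquad\text{if }|\operatorname{Im}\zeta|_\infty\le h'. \tag{15}
$$
Let $\mathcal N$ be the complex $h'$-neighbourhood of the box $\mathcal C=[0,T]\times[-R,R]^n$. On $\mathcal N$ the function $V_h$ is holomorphic, $V_h(\zeta)=V(\operatorname{Re}\zeta)+O(Ah)$, and
$$
-\mathcal LV_h(\zeta)=\int M(z)\,\mathcal K(\zeta-z)\,{\rm d}z+\int\big(\tilde f(x)-f(\zeta_x)\big)\cdot\nabla_xV(z)\,\mathcal K(\zeta-z)\,{\rm d}z ,
$$
where $\zeta_x$ is the spatial part of $\zeta$. By (15), the first integral has nonnegative real part and is $O(A)$. The second is $O(Ah)$.

Put $w=V_h+C_1Ah(1+T-t)$ with $C_1$ a large constant. Then $-\mathcal Lw$ and $w(T,\cdot)-g$ have positive real parts on $\mathcal N$. Their principal square roots $S_1$ and $S_2$ are holomorphic on $\mathcal N$, real on $\mathcal C$, and bounded by $C\sqrt A$.

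*Step 3: polynomial certificates.* Rescale $\mathcal C$ to $[-1,1]^{n+1}$ and expand $w,S_1,S_2$ in tensor Chebyshev polynomials $\mathsf T_\alpha$. Cauchy's estimates on Bernstein ellipses bound the coefficients by $Ck\,e^{-h|\alpha|/(CT)}$. Truncate at total degree $D=\lfloor k/8\rfloor$ to obtain $\hat w,\hat S_1,\hat S_2$.

Since $hD/T\ge(\log k)^2/C$, the truncation errors in $C^1(\mathcal C)$ are smaller than any power of $1/k$. The same is true on $\mathcal C$ of the polynomials
$$
e_1=-\mathcal L\hat w-\hat S_1^2,\qquad e_2=\hat w(T,\cdot)-g-\hat S_2^2 .
$$
For large $k$ these have degree at most $2D$, so the moduli of the Chebyshev coefficients of each sum to at most $1/k$.

In the rescaled variables, with $\mathsf U_j$ the Chebyshev polynomials of the second kind and $\mathsf U_{-1}=0$,
$$
2(1\pm\mathsf T_\alpha)=(1\pm\mathsf T_\alpha)^2+\sum_i(1-z_i^2)\,\mathsf U_{\alpha_i-1}(z_i)^2\prod_{j<i}\mathsf T_{\alpha_j}(z_j)^2 .
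$$
The factor $1-z_0^2$ is a positive multiple of $t(T-t)$. By the Archimedean condition, the other factors $1-z_i^2$ have certificates of fixed degree on $\mathcal X$. Since $4D+C\le k$, we conclude that
$$
e_1+1/k\in\mathcal Q_k([0,T]\times\mathcal X),\qquad e_2+1/k\in\mathcal Q_k(\mathcal X).
$$

It follows that $v=\hat w+(1+T-t)/k$ and $q=v(0,\cdot)$ satisfy (4). On $\mathcal X_0$ we have $q=V(0,\cdot)+O(AhT)$, and $AhT=O(1/\log k)$. This proves (14). ∎

## VII. Conclusion

Moment information about a chaotic system expires abruptly. The time at which it does so depends on the largest Lyapunov exponent and on the spatial resolution that the moments provide, which differs between uniform and normal data. Sum-of-squares bounds attain this horizon and reproduce the shape of the transition. Their exponential degree requirement is therefore shared by every method that uses only initial moments.

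Two questions remain. For the Lorenz system, positivity of $\sigma$ would confirm that the transition has width of order $\sqrt{\log k}$. For systems with several distinct positive exponents, we have determined the first jump, and the times and heights of later jumps are open.
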